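# Averaging Improves the Worst-Case Test Error of AdaBoost on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** AveBoost2 [15] is a variant of AdaBoost that averages its distributions over the training examples. It was designed for noisy data, but it also learns more slowly, so its advantage might amount to early stopping. We prove that averaging achieves something that no stopping rule can. We consider two-class problems and a base learner that minimizes the weighted error over a class that is closed under negation and has VC dimension $V$. We assume that the exponential loss has a minimizer with bounded total vote and with scores bounded away from zero. From $m$ examples, a suitably stopped AveBoost2 comes within $O((V/m)^{1/4})$ of that minimizer's test error. AdaBoost comes within $O((V/m)^{1/6})$, and its exponent cannot be improved. The lower bound holds for all rounds simultaneously, when $V/m$ is small and fixed and $m$ is large. We also find the exact worst-case exponent of the training loss for every constant amount of averaging. For AdaBoost, this shows that the exponent in the $\varepsilon^{-5}$ round bound of Mukherjee, Rudin and Schapire is optimal, and it disproves their conjectured $\varepsilon^{-1}$ bound.

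## 1 Introduction

AdaBoost [5] builds an ensemble one base model at a time. After each round, it moves half of the total weight onto the examples that the newest model misclassified. This aggressive update often does badly when some labels are wrong [4]. Oza [15] proposed AveBoost2, which averages the updated distribution with all the earlier ones, and found that it often outperforms AdaBoost under label noise.

The theory offered in [15] is a stability bound in the framework of [11]. It requires an $L_1$-stable base learner, a condition that only constant learners meet when the base models output class labels [7]. It also compares the two algorithms after the same number of rounds, when AveBoost2 has moved much less. This leaves the main question open. Is averaging better on noisy data than simply stopping AdaBoost at the right time?

We show that, in the worst case, it is. Table 1 summarizes our bounds. To reach excess error $\varepsilon$, AveBoost2 needs $O(V/\varepsilon^4)$ examples. AdaBoost can need nearly $V/\varepsilon^6$, even if an oracle chooses its stopping time.

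**Table 1.** Worst-case exponents for an error-minimizing base learner. Test errors refer to the problems of Definition 1. A star marks an exponent that we prove optimal.

| Weight given to AdaBoost's new distribution | Excess test error | Rounds for excess training loss $\varepsilon$ |
|---|---|---|
| $1$ (AdaBoost) | $(V/m)^{1/6}$ ★ | $\varepsilon^{-5}$ ★ |
| a constant $s$ | $(V/m)^{(2-s)/(8-2s)}$ | $\varepsilon^{-(6-s)/(2-s)}$ ★ |
| $1/(t+1)$ in round $t$ (AveBoost2) | $(V/m)^{1/4}$ | – |

The cause of the gap is simple to describe. A large step leaves a trace on inputs that are irrelevant to the label. A model that erases this trace then looks up to twice as good as it is. We show that this effect can be renewed in every round. It leads AdaBoost along a slow route, and AdaBoost starts to memorize the label noise before it reaches the end. Averaging shrinks the trace and the effect with it.

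Averaging is a form of Friedman's shrinkage [6]. Zhang and Yu [18] proved an $m^{-1/4}$ rate for logistic boosting with small steps. Their corresponding bound for the exponential loss grows exponentially with the total vote. Bartlett and Traskin [2] showed that unmodified AdaBoost is consistent when stopped early. Mukherjee, Rudin and Schapire [13] showed that it comes within $\varepsilon$ of the training loss of any ensemble with total vote $B$ in $O(B^6/\varepsilon^5)$ rounds, and conjectured that $O(B^2/\varepsilon)$ rounds suffice. Our upper bounds adapt the arguments of [13, 18]. The lower bounds are our main contribution.

The closest earlier separation that we know is due to Klusowski and Siegel [10]. They showed that shrinkage improves the worst-case convergence of matching pursuit in noiseless least squares approximation. Like them, we fix a self-similar trajectory first and then build a class that follows it. On separable data, AdaBoost is guaranteed about half of the best margin [16], shrinkage recovers the rest [17], and AdaBoost can lose a logarithmic factor in sample size [9].

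Section 2 reviews AdaBoost and Section 3 describes averaging. Section 4 states our theorems and proves the upper bounds. Section 5 constructs the hard problems, and Section 6 concludes.

## 2 AdaBoost

Labels are $\pm1$. The base models come from a class $H$ of $\pm1$-valued functions that is closed under negation. An *ensemble* is a finite linear combination $F$ of members of $H$, and it predicts $\operatorname{sign}F$. Its *total vote* is the sum of the absolute values of its coefficients.

We write $E$ for expectation under the data distribution $P$ and $\hat E$ for the average over the training set. The exponential losses are $L(F)=Ee^{-yF(x)}$ and $\hat L(F)=\hat Ee^{-yF(x)}$.

The *edge* of $h$ under a distribution $\mathbf d$ on the training set is $\sum_i d_iy_ih(x_i)$. The base learner returns a model $h_t$ with the largest edge $r_t$ under $\mathbf d_t$, and ties may be broken arbitrarily. AdaBoost's next distribution is
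$$c_{t,i}=\frac{d_{t,i}}{1+r_ty_ih_t(x_i)},$$
under which $h_t$ has edge zero. If $r_t=0$, the ensemble stops changing. If $r_t=1$, the algorithm returns $h_t$ with an infinite vote.

## 3 Averaged boosting

```
AveragedBoost({(x_1,y_1),...,(x_m,y_m)}, H, (s_t), T)
    Set F_0 = 0 and d_{1,i} = 1/m for every i.
    For t = 1, 2, ..., T:
        Let h_t have the largest edge r_t in H under d_t.
        c_{t,i} = d_{t,i} / (1 + r_t y_i h_t(x_i))
        d_{t+1} = (1 - s_t) d_t + s_t c_t
        F_t = F_{t-1} + alpha_t h_t, with alpha_t from (1)
    Output sign(F_T).
```

**Fig. 1.** Boosting with mixing weights $s_t\in(0,1]$. AdaBoost has $s_t=1$ and AveBoost2 has $s_t=1/(t+1)$.

Figure 1 covers both algorithms. The vote of $h_t$ is
$$\alpha_t=\operatorname{artanh}r_t-\operatorname{artanh}\big((1-s_t)r_t\big)\ \ge\ s_tr_t. \tag{1}$$
For AveBoost2 this is half of the vote used in [15], which gives the same classifier. Direct calculation shows that $d_{t+1,i}\propto e^{-y_iF_t(x_i)}$ and that $h_t$ has edge $(1-s_t)r_t$ under $\mathbf d_{t+1}$. Since $\tanh$ is concave on $[0,\infty)$,
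$$\ln\hat L(F_{t-1})-\ln\hat L(F_t)=\int_0^{\alpha_t}\tanh(\operatorname{artanh}r_t-\alpha)\,d\alpha\ \ge\ \Big(1-\frac{s_t}2\Big)\alpha_tr_t. \tag{2}$$
Intuitively, a small step buys twice as much progress per unit of vote as a full step. Write $S_t=\alpha_1+\dots+\alpha_t$.

**Lemma 1.** *Let $F^*$ have total vote at most $B$, and let $R_t=\ln\hat L(F_t)-\ln\hat L(F^*)$. Then*
$$R_t\le r_{t+1}(B+S_t),\qquad R_T\le B\prod_{t=1}^T\Big(\frac{B+S_{t-1}}{B+S_t}\Big)^{1-s_t/2}.$$

*Proof.* The first bound follows from the convexity of $\ln\hat L$, because $F^*-F_t$ has total vote at most $B+S_t$. Put $x=\alpha_t/(B+S_{t-1})$. If $R_{t-1}>0$, then (2) gives
$$R_t\le R_{t-1}\big(1-(1-s_t/2)x\big)\le R_{t-1}(1+x)^{-(1-s_t/2)}.$$
Finally, $R_t$ never increases and $R_0\le B$. ∎

## 4 Theory

Under label noise, the minimizer of a convex loss can be a poor classifier [12], and no choice of step size changes the minimizer. We therefore measure how quickly each algorithm approaches the classifier at which they all aim.

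**Definition 1.** *A pair $(H,P)$ is $B$-regular, for $B\ge1$, if $L$ has a minimizer $F^*$ over all ensembles that has total vote at most $B$ and satisfies $|F^*|\ge1/B$ almost surely. The excess error of $F$ is its test error minus the test error of $F^*$.*

For example, labeling by a member of $H$ and then flipping 10% of the labels at random gives a 2-regular pair. In general the noise rate may depend on the input. Training sets are drawn i.i.d. from $P$, and we make the usual measurability assumptions.

**Theorem 1.** *Let $(H,P)$ be $B$-regular, let $H$ have VC dimension at most $V\ge1$, and let $\delta=\sqrt{(V+\ln(1/p))/m}\le1$. Run either the algorithm with a constant mixing weight $s$, with $\kappa=1-s/2$, or AveBoost2, with $\kappa=1$. Stop at the first $T$ for which $S_T\ge\delta^{-1/(1+\kappa)}$ or $r_{T+1}\le\delta$. With probability at least $1-p$, the excess error of $F_T$ is at most*
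$$C\,\delta^{\kappa/(1+\kappa)},$$
*where $C$ depends only on $B$.*

The bound is $C\delta^{1/3}$ for AdaBoost and $C\delta^{1/2}$ for AveBoost2. By (1), AveBoost2 stops within $\exp(O(\delta^{-3/2}))$ rounds, which is impractically many. The constant weight $s=1/\ln(e/\delta)$ attains the same error rate in $O(\delta^{-3/2}\ln(e/\delta))$ rounds.

Our main theorem shows that AdaBoost's worse exponent is real.

**Theorem 2.** *For every $\vartheta>0$ there are $B,c,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and every sufficiently large $m$ (depending on $\delta$), there is a $B$-regular pair $(H,P)$ such that:*

1. *$H$ is finite and has VC dimension at most $\delta^2m$.*
2. *At every input, the label differs from $\operatorname{sign}F^*$ with probability at most $1/2-c$. In particular, $\operatorname{sign}F^*$ is the Bayes classifier.*
3. *With probability at least $0.99$, AdaBoost's excess error is at least $c\,\delta^{1/3+\vartheta}$ after every round $T\ge1$.*

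On these same problems, AveBoost2 has excess error $O(\delta^{1/2})$. The construction also determines the speed of optimization.

**Theorem 3.** *Fix a constant mixing weight $s\in(0,1]$ and let $q=(6-s)/(2-s)$. For every training set and every $F^*$ with total vote at most $B$,*
$$\hat L(F_T)-\hat L(F^*)\le C(B,s)\,T^{-1/q}.$$
*Conversely, for every $\vartheta>0$ there are $B,c>0$ such that, for every $T$, some training set, finite class $H$ and $F^*$ with total vote at most $B$ satisfy*
$$\hat L(F_T)-\hat L(F^*)\ge c\,T^{-1/q-\vartheta}.$$

*Proof of Theorem 1.* Constants depend only on $B$. We may assume that $\delta$ is below a small constant. Put $\Lambda=\delta^{-1/(1+\kappa)}$ and $w^*=e^{-yF^*}$.

We use three standard facts [1]. The Rademacher complexity of $H$, and hence of its convex hull, is $O(\sqrt{V/m})$. Composition with a $K$-Lipschitz map, which may depend on the example, multiplies it by $O(K)$. For a bounded class, sample means deviate uniformly from expectations by at most twice the complexity plus $O(\sqrt{\ln(2/p)/m})$, with probability $1-p$.

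Since $F^*$ minimizes $L$, we have $E[w^*yh]=0$ for all $h\in H$. So, with probability $1-p/2$,
$$\sup_{h\in H}|\hat E[w^*yh]|\le C\delta. \tag{3}$$
This excludes $r_t=1$. By the convexity of $\ln\hat L$, it also gives $R_T\ge-C\delta(B+S_T)$.

Rounds with $r_t\le1/2$ have $\alpha_t\le s_t$. By (2), the other rounds have total vote at most $4(R_0-R_T)\le4B+C\delta(B+S_T)$. As $S_{T-1}<\Lambda$, it follows that $S_T\le C\Lambda$. Since $\Lambda\delta\le1$, the rounds with $r_t>1/2$ then have total vote at most $C$.

For AveBoost2 this yields $\sum_ts_t\alpha_t\le C$. The terms $s_t/2$ in Lemma 1 therefore cost a factor of at most $\exp(\sum_ts_t\alpha_t/2)\le C$. For either schedule and either reason for stopping, Lemma 1 now gives
$$R_T\le C(\Lambda^{-\kappa}+\Lambda\delta)=2C\Lambda\delta.$$

Let $\varphi(u)=e^{-u}-1+u$, so that $\varphi(u)\ge\frac13\min(u^2,1)$. With $u=y(F_T-F^*)$,
$$e^{-yF_T}-w^*=w^*\varphi(u)-w^*u. \tag{4}$$
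Since $\hat L(F_T)\le1$, we have $\hat L(F_T)-\hat L(F^*)\le\max(R_T,0)$. Averaging (4) and using (3) gives $\hat E\min(u^2,1)\le C\Lambda\delta$.

Apply uniform convergence to $\min((F-F^*)^2,1)$ over ensembles $F$ with total vote at most $C\Lambda$. Outside a further event of probability $p/2$, we get $E\min(u^2,1)\le C\Lambda\delta$. Wherever $F_T$ and $F^*$ predict differently, $|u|\ge1/B$. The excess error is thus at most $C\Lambda\delta=C\delta^{\kappa/(1+\kappa)}$. ∎

*Proof of the upper bound in Theorem 3.* Let $\kappa=1-s/2$. While $R_t>0$, the two bounds of Lemma 1 give $r_{t+1}\ge(R_t/B)^{1+1/\kappa}$. By (1) and (2),
$$R_{t+1}\le R_t-\tfrac s2(R_t/B)^{2+2/\kappa}.$$
Since $q=1+2/\kappa$, the quantity $R_t^{-q}$ grows by at least a constant in every round. Hence $R_T\le CT^{-1/q}$. ∎

## 5 Hard Problems

Fix $s\in(0,1]$, put $\kappa=1-s/2$, and fix $b$ with $1<b<1/\kappa$. We first build a slow path that always achieves slightly more than $\kappa$ times the best available edge. We then make the algorithm follow this path, although its base learner is exact. Finally, we let AdaBoost memorize noise.

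The Bayes label will be $+1$ everywhere. Multiplying the label and all models by an additional fair-sign input would balance the classes and change nothing else. For functions $F$ and $h$, write
$$\operatorname{ed}(F,h)=E[e^{-yF}yh]\big/E[e^{-yF}].$$

### 5.1 A slow path

**Definition 2.** *A path $G_\tau=\int_0^\tau v_u\,du$, with uniformly bounded real functions $v_u$, is $\theta$-greedy with gauge $a$ if $a$ is positive and bounded, $\ln a$ is Lipschitz, and for all $\tau,u\ge0$,*
$$|\operatorname{ed}(G_\tau,v_u)|\le(1-\theta)a(\tau),\qquad\operatorname{ed}(G_\tau,v_\tau)\ge(\kappa+\theta)a(\tau).$$

**Lemma 2.** *There is $\theta\in(0,s/8]$ such that the following exist for every rational $\beta\in(0,1)$: a distribution $P_0$, a function $F^*$ with finitely many values, all positive and rational, and a $\theta$-greedy path. They have these properties.*

*(a) $P_0(y=1\mid x)$ exceeds $1/2$ by a constant. One input $x_\circ$ has probability at least $1-\beta/2$ and log-odds $2\beta$. There $F^*=\beta$ and $0\le G_\tau\le\beta$, with $G_\tau=\beta$ for large $\tau$.*

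*(b) $\operatorname{ed}(F^*,F^*)=\operatorname{ed}(F^*,G_\tau)=0$ for all $\tau$, and $\operatorname{ed}(G_\tau,F^*)=0$ for large $\tau$.*

*(c) $a(\tau)\asymp(1+\tau)^{-1-1/b}$ and $L(G_\tau)-L(F^*)\asymp(1+\tau)^{-1/b}$.*

*(d) $P_0(G_\tau<0)>0$ for all $\tau>0$. For some $\beta'>0$ and all large $\tau$, $P_0(G_\tau\le-\beta')\gtrsim\tau^{-1/b}$.*

*Proof.* The difference $G_\tau-F^*$ will be a bump that travels toward inputs of ever smaller probability.

*The bump.* Choose $A$ with $b<A<1/\kappa$. For small $\eta>0$, let
$$\psi(z)=\Big(1+\eta-\frac Ab|e^{bz}-1|\Big)_+,\qquad g(z)=e^z\psi(z).$$
These functions are Lipschitz and supported in some interval $[-z_0,z_0]$, and $|\psi'(z)|\le Ae^{bz}$. When $\eta=0$, we have $g<1$ except at $z=0$. So the set $\{g>1\}$ shrinks to $\{0\}$ as $\eta\to0$.

For $\lambda>0$, define a Lipschitz function $\Phi\ge0$ by $e^{\lambda\Phi}-e^{-\Phi}=g$, and put
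$$I_0=\int e^{-z}\Big(e^{-\Phi}-1+\frac{e^{\lambda\Phi}-1}\lambda\Big)dz,\qquad I_1=\int e^{bz}\Phi\,dz.$$
As $\lambda\to0$, $\lambda\Phi$ converges boundedly to $(\ln g)_+$. Therefore
$$\lambda I_0\to\int e^{-z}(g-1)_+\,dz,\qquad\lambda I_1\to\int e^{bz}(\ln g)_+\,dz.$$
Since $\ln g\le g-1$ and $\kappa A<1$, taking $\eta$ and then $\lambda$ small gives $\kappa AI_1<I_0$. The ratio
$$\varrho=\frac{\int e^{-z}(e^{\lambda\Phi}-1)/\lambda\,dz}{\int e^{-z}(1-e^{-\Phi})\,dz}$$
is continuous in $\lambda$ and tends to infinity as $\lambda\to0$, so we can also make it an integer. Now choose $\theta\in(0,s/8]$ and $I_2$ with
$$AI_1\le(1-\theta)I_2,\qquad I_0\ge(\kappa+\theta)I_2.$$
Choose a rational $\beta'$ with $0<2\beta'<\max\lambda\Phi$. None of these choices depends on $\beta$.

*The distribution.* We describe $P_0$ up to normalization, using a small parameter $\mu$.

- The input $x_\circ$ has mass 1, log-odds $2\beta$, and $F^*=\beta$.
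- The inputs $(z,1)$, for $z\ge-z_0$, have label $+1$, $F^*=\varrho\beta'$, and density $\mu e^{F^*-z}$.
- The inputs $(z,2)$, for $z\ge-z_0$, have label $+1$, $F^*=\beta'$, and density $\mu e^{F^*-z}/\lambda$.
- One further input has $P_0(y=1\mid x)=2/3$ and $F^*=1$.

The last input contributes negatively to $\int e^{-yF^*}yF^*$. We choose its mass, which is proportional to $\mu$, so that this integral over the complement of $x_\circ$ vanishes.

*The path.* Let $W_\ell$ equal $\Phi(z-\ell)$ at $(z,1)$, $-\lambda\Phi(z-\ell)$ at $(z,2)$, and zero elsewhere. For a large constant $D$, let $G_\tau(x_\circ)=\beta\min(\tau/(2D),1)$. At all other inputs, let
$$G_\tau=\frac\tau D(F^*+W_0)\quad(\tau\le D),\qquad G_\tau=F^*+W_\ell\quad(\tau\ge D).$$
Here $e^{b\ell}=1+b(\tau-D)_+$, so that $d\ell/d\tau=e^{-b\ell}$ for $\tau>D$.

We have $\int e^{-yF^*}yW_\ell=0$ by construction. For $\tau\ge D$, the choice of $\varrho$ makes $\int e^{-yG_\tau}yF^*$ over the complement of $x_\circ$ vanish. This gives (b).

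*The edges.* We compute them before dividing by $Z(\tau)=\int e^{-yG_\tau}$. Let
$$f(\tau)=\frac\beta{2D}\cdot\frac{\sinh(\beta-G_\tau(x_\circ))}{\cosh\beta}.$$
At time $\tau$, the input $x_\circ$ contributes $f(\tau)$ to the edge of $v_\tau$. It contributes $f(\tau)$ or zero to the edge of any other velocity.

Now let $\tau\ge D$. The other inputs have excess loss $\mu I_0e^{-\ell}$, so they contribute $\mu I_0e^{-(1+b)\ell}$ to the edge of $v_\tau$. To the edge of the velocity at bump position $\ell'$, they contribute
$$\mu e^{-b\ell'}\!\int e^{-z}g(z-\ell)\Phi'(z-\ell')\,dz=-\mu e^{-b\ell'-\ell}\!\int\psi'(z-\ell)\Phi(z-\ell')\,dz.$$
This is at most $\mu AI_1e^{-(1+b)\ell}$ in absolute value. To the edge of the initial velocity, they contribute $-(\mu/D)\int e^{-z}g(z-\ell)\Phi(z)\,dz$. This vanishes for $\ell\ge2z_0$, so it obeys the same bound once $D$ is large.

Hence Definition 2 holds for $\tau\ge D$ with
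$$a(\tau)=\frac1{Z(\tau)}\Big(\frac{f(\tau)}{1-2\theta}+\mu I_2e^{-(1+b)\ell}\Big).$$
For $\tau<D$, we have $f(\tau)\ge f(D)>0$, and all other contributions are $O(\mu)$. Since $\kappa+\theta<1-2\theta$, the definition holds there too when $\mu$ is small.

A small $\mu$ also gives (a). Property (c) follows because $e^{-\ell}\asymp(1+\tau)^{-1/b}$ and the loss decreases along the path. For (d), use the inputs $(z,2)$ with $\lambda\Phi(z-\ell)\ge2\beta'$. ∎

Replacing $G_\tau$ by $G_{\tau/\Gamma}$ divides the velocities, the gauge and the Lipschitz constant of $\ln a$ by $\Gamma$. It preserves the lemma, with the same $\theta$ and $\beta'$. We may therefore make these three quantities as small as we like.

### 5.2 Following the path with an exact base learner

In this subsection, implied constants are absolute.

**Lemma 3.** *Let $0<\theta\le s/8$, and let $N$ be a sufficiently large even integer. Consider a $\theta$-greedy path with $|v_u|\le N^{-2}$, $a\le N^{-2}$, and $\ln a$ 1-Lipschitz. There are an additional input $\omega$ independent of $(x,y)$, $\pm1$-valued models $h_0^+,h_0^-,h_1,h_2,\dots$ of $(x,\omega)$, and times $\tau_k$, with $\tau_k=0$ for $k\le0$, for which the following holds. Put $r_k=a(\tau_{k-6})$, define $\alpha_k$ by (1), and let*
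$$F_0=\tfrac{\alpha_0}2(h_0^++h_0^-),\qquad F_k=F_{k-1}+\alpha_kh_k.$$

*(a) $E[h_0^\pm\mid x]=0$, $E[F_k\mid x]=G_{\tau_k}$, and $|F_k-G_{\tau_k}|=O(\alpha_k)$.*

*(b) $\alpha_k/3\le\tau_k-\tau_{k-1}\le\alpha_k$ for $k\ge1$.*

*(c) $\operatorname{ed}(F_k,h_{k+1})=r_{k+1}$. Every other model $h$ in the list has $|\operatorname{ed}(F_k,h)|\le(1-\theta/2)r_{k+1}$.*

Intuitively, each model writes fresh random signs on half of the inputs and erases its predecessor's signs on the other half. The erasing earns it an extra edge of $\alpha_k/2$, but only when its turn comes.

*Proof.* We first allow any times with $0\le\tau_k-\tau_{k-1}\le\alpha_k$, and fix them at the end. Consecutive values of $r_k$, and of $\alpha_k$, then have ratio $1+O(N^{-2})$. Put
$$\bar v_k=(G_{\tau_k}-G_{\tau_{k-1}})/\alpha_k,\qquad J_k=F_k-G_{\tau_k}.$$
All random choices below are part of $\omega$.

*The models.* A uniformly random phase cuts the rounds into periods of length $N$. The first six rounds of a period are *cleaning rounds*, and the rest form consecutive pairs. The period containing round 0 consists of pairs only. Every round has a *planned sign*.

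- A pair has planned signs $\sigma,-\sigma$, where $\sigma$ is a fresh fair sign.
- For the cleaning rounds, let $J$ be the value of $J_k$ just before the period, and let $\bar\alpha$ be the mean of their six votes. These votes are already determined. Round $(6-J/\bar\alpha)/2$ randomly and without bias to an adjacent integer. Plan that many plus signs, in uniformly random positions, and minus signs in the others.

The rounding error $\xi=J+\sum_{\text{cleaning }k}\alpha_k\,\mathrm{plan}_k$ has mean zero given the earlier periods, and $|\xi|\le(2+O(1/N))\bar\alpha$. In the first period, put $\xi=0$.

For $k\ge1$, the model $h_k$ equals its planned sign, except that with probability $|\bar v_k(x)|$ it is *overridden* by $\operatorname{sign}\bar v_k(x)$. One fresh uniform variable per period decides these events and makes them disjoint. Thus a period has at most one override, and has one with probability at most $1/N$.

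If round 0 opens a pair, both $h_0^\pm$ equal its planned sign. Otherwise they equal $\pm\sigma'$, for one more fair sign $\sigma'$.

*Size and mean.* If $k$ is not a cleaning round, then
$$J_k=\xi+\alpha_k\,\mathrm{plan}_k\,\mathbf 1[k\text{ opens a pair}]+(\text{override term})+O(\alpha_k/N). \tag{5}$$
The last term collects the movement of $G$ during the period and the differences between the two votes of each completed pair. The override term has size at most $(2+O(1/N))\alpha_k$. So $|J_k|\le5\alpha_k$ at the end of a period, and the next cleaning is well defined. It follows that $|J_k|=O(\alpha_k)$ for all $k$.

By induction, $J_k$ and all planned signs have mean zero given $x$ and the phase, and $h_k$ has mean $\bar v_k$. Here we use that a planned sign is independent of its own period's override variable. This proves (a).

*Covariances.* We claim that, for all $k\ge0$ and $j\ge1$,
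$$E[J_kh_j\mid x]=\tfrac{\alpha_k}2\big(\mathbf 1[j=k]-\mathbf 1[j=k+1]\big)+O(\alpha_k/N). \tag{6}$$
At a cost of $O(\alpha_k/N)$, we may discard the phases in which $j$ or $k$ is a cleaning round, drop the last two terms of (5), and replace $h_j$ by its planned sign. The error $\xi$ is uncorrelated with the sign of every pair: it has mean zero given earlier signs and is independent of later ones. Different pairs have independent signs. Round $k$ opens a pair with probability $1/2+O(1/N)$. This proves (6). The same argument gives $|E[J_kh_0^\pm\mid x]|\le(1/2+O(1/N))\alpha_k$.

Expanding $e^{-yJ_k}=1-yJ_k+O(\alpha_k^2)$, we obtain
$$\operatorname{ed}(F_k,h_j)=\operatorname{ed}(G_{\tau_k},\bar v_j)+\tfrac{\alpha_k}2\big(\mathbf 1[j=k+1]-\mathbf 1[j=k]\big)+O(\alpha_k/N). \tag{7}$$

*The times.* Given the earlier times, $\operatorname{ed}(F_k,h_{k+1})$ is continuous in $\tau_{k+1}$. Write $a=a(\tau_k)$, so that $r_{k+1}=(1+O(1/N))a$ and $\alpha_k=(s+O(1/N))a$.

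At $\tau_{k+1}=\tau_k$, the edge is $(s/2+O(1/N))a<r_{k+1}$. At $\tau_{k+1}=\tau_k+\alpha_{k+1}$, the function $\bar v_{k+1}$ is an average of velocities $v_u$ with $|G_u-G_{\tau_k}|=O(\alpha_kN^{-2})$. The edge is then at least
$$\big(\kappa+\theta+s/2-O(1/N)\big)a>r_{k+1}.$$
We choose $\tau_{k+1}$ in between so that the edge equals $r_{k+1}$. The first term of (7) is then at least $(1/2-O(1/N))a$, and by Definition 2 it is at most $a(\tau_{k+1}-\tau_k)/\alpha_{k+1}$. This gives (b).

For $j\ne k,k+1$, (7) and Definition 2 bound the absolute edge of $h_j$ by $(1-\theta+O(1/N))a$. The edge of $h_k$ is exactly $(1-s)r_k$. Those of $h_0^\pm$ are at most $(1/2+O(1/N))a$ in absolute value. This proves (c). ∎

### 5.3 The lower bound in Theorem 3

Apply Lemma 3 to the path of Lemma 2, slowed down and with $N$ large.

We first make $F^*$ an ensemble. Take a large integer $B_1$ and an integer $Q$ for which $Q(1+F^*/B_1)/2$ is always an integer. Add an independent input $\omega^*$, uniform modulo $Q$. For $0\le i<Q$, let $h_i^*=+1$ if
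$$(\omega^*+i)\bmod Q<Q(1+F^*/B_1)/2,$$
and let $h_i^*=-1$ otherwise. The average of these models is exactly $F^*/B_1$, and so is the conditional mean of each. Their edges at $F_k$ are $\operatorname{ed}(G_{\tau_k},F^*)/B_1+O(\alpha_k^2)$. By Lemma 2(b), a large $B_1$ keeps these below $r_{k+1}/2$ in absolute value for every $k$.

Next we remove the initial score. Multiply the distribution by $e^{-yF_0}$ and normalize it, obtaining $P$. Put
$$f_k=F_k-F_0,\qquad f^*=F^*-F_0.$$
Edges under $P$ at a score $f$ equal the old edges at $f+F_0$, and the corresponding losses differ by a constant factor. Let $H_K$ consist of $h_0^\pm,h_1,\dots,h_K$, the models $h_i^*$, and all their negations.

The total vote of $f^*$ is at most $B_1+\alpha_0$. By Lemmas 2(b) and 3(a), every member of $H_K$ has edge zero at $f^*$. Since $|F_0|\le\alpha_0$ is as small as we like, $f^*$ is bounded below by a positive constant, and $P(y=1\mid\text{input})$ still exceeds $1/2$ by a constant. We also have $P(x_\circ)\ge1-\beta$. At $x_\circ$, the log-odds equal $2f^*$, and $|f^*|,|f_k|\le2\beta$.

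By Lemma 3(c), the algorithm run on $P$ itself selects $h_1,\dots,h_K$ in order. Each choice is strict. On a sufficiently large sample it therefore makes the same choices with high probability, with votes arbitrarily close to $\alpha_1,\dots,\alpha_K$.

Take $K=T$. Lemmas 2(c) and 3(b) give $(1+\tau_T)^{2+1/b}\lesssim T$. By Jensen's inequality and Lemma 2(c),
$$L(f_T)-L(f^*)\gtrsim(1+\tau_T)^{-1/b}\gtrsim T^{-1/(1+2b)}.$$
The same holds for the training losses on a large enough sample. As $b\to1/\kappa$, we have $1+2b\to q$. ∎

### 5.4 Proof of Theorem 2

Let $s=1$, and choose $b\in(1,2)$ with $1/(1+b)\le1/3+\vartheta$. Put $\rho=\theta/20$. Take $\beta$ to be rational and sufficiently small compared with $\rho$, and put $\nu=\rho\beta^3/15$. We use the problem of Section 5.3 with this $\beta$.

For small $\delta$, put $u_0=\delta\sqrt\nu$. Let $K$ be the first index with $r_{K+1}\le(1+\theta/4)u_0$. By Lemma 2(c),
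$$\tau_K^{-1/b}\asymp\delta^{1/(1+b)}. \tag{8}$$
We now fix $\delta$ and let $m\to\infty$. Statements about the sample hold with probability tending to one, and $o(1)$ terms are uniform over the rounds. The *part of an edge on a set* means the sum of $d_iy_ih(x_i)$ over the examples in that set.

**Decoys.** Add an independent fair-sign input $\zeta$ and an independent event $U$ of probability $\rho$. Within $U\cap\{x_\circ\}$, mark a set $M$ of probability $\nu$, independently of everything else. Each input in $M$ carries an independent index $\iota$, uniform on $\{1,\dots,n\}$, where $n=\lceil\nu m/\beta\rceil$. Draw a code $\mathcal C$ of $\lceil e^{\delta^2m/2}\rceil$ independent uniform vectors in $\{\pm1\}^n$. Random classes are used in a similar way in [8].

A *decoy* equals $\pm\zeta$ outside $U$. On $U$, it has one of two forms:

- it equals a member of $H_K$; or
- it equals $\pm\zeta\,w(\iota)$ on $M$ for some $w\in\mathcal C$, and $\pm\zeta$ on $U\setminus M$.

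All signs may be chosen separately. Let $H$ consist of $H_K$ and the decoys. For large $m$ we have $\log_2|H|\le\delta^2m$, which bounds the VC dimension. Every decoy has edge zero at $f^*$, so $f^*$ minimizes the convex function $L$. The pair is therefore $B$-regular, with $B$ independent of $\delta$ and $m$, and claims 1 and 2 hold. The excess error of any $f$ is at least a constant times $P(f<0)$.

The label, $\zeta$, the members of $H_K$, and the events $U$, $M$ and $\{x_\circ\}$ divide the examples into finitely many *cells*. Their probabilities do not depend on $m$. Every cell's sample frequency is thus $1+o(1)$ times its probability.

**The code keeps an edge.** Let $I$ be the set of training examples in $M$ whose index occurs only once. By the choice of $n$ and the bounded differences inequality,
$$(1-2\beta)\nu m\le|I|\le(1+o(1))\nu m.$$
Put $\gamma=(1-\beta)\delta/\sqrt\nu$. Call $w$ *good* if the mean of $y_i\zeta_iw(\iota_i)$ over $I$ is at least $\gamma$. By the binomial tail estimate, this has probability $\exp(-|I|(\gamma^2/2+O(\gamma^4)+o(1)))$. For small $\delta$, there are therefore exponentially many good codewords.

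By symmetry, $y_i\zeta_iw(\iota_i)$ has mean at least $\gamma$ for a good $w$ and each $i\in I$. All other coordinates of $w$ have mean zero. By Hoeffding's inequality, the average of the good codewords is within $o(1)$ of these means in every coordinate. Consequently, for every distribution $\mathbf d$, some decoy has a part on $U$ of at least
$$\gamma\,\mathbf d(I)-o(1). \tag{9}$$

**The first $K$ rounds.** Consider the run that is forced to use $h_1,\dots,h_K$, with AdaBoost's votes. Its scores are $\hat f_k=f_k+o(1)$, and they do not depend on the signs $\zeta_i$. Each example in $M$ has weight $(1+O(\beta))/m$.

Apply Hoeffding's inequality to the signs $\zeta_i$ and take a union bound. For all $k\le K$ and all codewords, the parts of the edge on $M$ and on $I$ are at most
$$(1+\beta)\Big(2\ln|\mathcal C|\sum_{i\in M}d_i^2\Big)^{1/2}=(1+O(\beta))u_0 \tag{10}$$
in absolute value. The other parts involving $\zeta$ are $o(1)$. A member of $H_K$ restricted to $U$ contributes $\rho$ times its edge, up to $o(1)$. Since $r_k>(1+\theta/4)u_0$ for $k\le K$, no decoy wins, and the forced run is AdaBoost's actual run.

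For $1\le k\le K$, we claim that
$$P(\hat f_k<0)\gtrsim\delta^{1/(1+b)}. \tag{11}$$
For $k$ above a constant, this follows from Lemma 2(d) and (8), since $|f_k-G_{\tau_k}|\le\beta'/2$ for large $N$. For each of the finitely many smaller $k$, we have $P(f_k<0)>0$. Indeed, before the distribution was reweighted, $f_k$ had conditional mean $G_{\tau_k}$, which is negative with positive probability.

**The decoys take over.** Let $\hat L_I(f)=\frac1m\sum_{i\in I}e^{-y_if(x_i)}$, so that $\hat L_I(\hat f_K)\ge(1-O(\beta))\nu$. We show by induction that AdaBoost selects only decoys for as long as $\hat L_I\ge(1-\rho)\nu$.

Let $u$ and $z$ be the parts of the best decoy's edge on $U$ and outside $U$. They are maximized separately. Since $\hat L\le1$, (9) gives $u\ge(1-2\rho)u_0$.

In round $K+1$, Lemma 3(c) bounds the edges of $H_K$ by $(1-\theta/4)u_0+o(1)$, because $h_{K+1}$ is not in the class. So a decoy wins, and $z=o(1)\le u$.

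While only decoys are selected, the score outside $U$ is $\hat f_K$ plus a multiple of $\zeta$. Averaging over $\zeta$ multiplies all weights there by a common hyperbolic cosine. By the cell frequencies, this has two consequences:

- The part outside $U$ of the edge of any member of $H_K$ stays at most $(1-\theta/4)u_0+o(1)$.
- The loss outside $U$ stays at least its value at round $K$, up to $o(1)$. Since the total loss decreases, $\mathbf d(U)\le\rho+o(1)$.

Suppose that a decoy with $z\le u$ is selected, so that its edge is $r=z+u\le2u$. After AdaBoost's update, its part on $U$ is
$$u'=\frac{u-r\,\mathbf d(U)}{1-r^2}\ge(1-2\rho-o(1))u\ge(1-\theta/5)u_0.$$
Its total edge is now zero, so its part outside $U$ is $-u'$. In the next round, therefore, $z=u'$ and again $z\le u$. Every member of $H_K$ then loses to the decoy that agrees with it on $U$ and has part $z$ outside $U$. This completes the induction.

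Throughout these rounds, at least half of the test mass outside $U$ on which $\hat f_K<0$ keeps a negative score. So (11) continues to hold. Each of these rounds has edge at least $u_0/2$, so the loss falls geometrically. Hence there is a first round $T_1$ after which $\hat L_I<(1-\rho)\nu$.

We need to know that the total loss has fallen too. Every $h\in H$ satisfies
$$\frac1m\sum_{i\in I}e^{-y_i\hat f_K(x_i)}y_ih(x_i)\le2u_0.$$
For codewords this follows from (10). For members of $H_K$ the sum is $O(\nu u_0)+o(1)$, because at $x_\circ$ the score $f_K$ is within $O(\alpha_K)$ of half the log-odds. By the convexity of $\hat L_I$, rounds $K+1,\dots,T_1$ must have total vote at least $\rho\nu/(4u_0)$. Now (2) and $\hat L(\hat f_K)\ge1-O(\beta)$ give, for every $T\ge T_1$,
$$\hat L(\hat f_T)\le\hat L(\hat f_K)-\rho\nu/20. \tag{12}$$

**The overfitting is permanent.** We show that every ensemble $f$ whose training loss satisfies (12) has excess error at least a constant independent of $\delta$. Let
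$$X=E\big[e^{-yf^*}\varphi(y(f-f^*))\,\mathbf 1[x\notin M]\big]\ge0.$$
On $M$, $f^*$ minimizes the conditional loss pointwise, and that minimum is at most 1. So the linear term in (4) integrates to zero on $M$, and hence also outside $M$. The population loss of $f$ outside $M$ is therefore at least $L(f^*)-\nu+X$.

Outside $M$, $f$ is constant on cells, so its training loss there is $1+o(1)$ times its population loss. Moreover, $L(f_K)-L(f^*)\to0$ as $\delta\to0$. For small $\delta$, (12) thus implies
$$\hat L_I(f)+X\le(1-\rho/30)\nu. \tag{13}$$

On $U\cap\{x_\circ\}$, write $f=g_1+\zeta g_2$. Here $g_1$ lies in the span of $H_K$, and $g_2$ depends only on $\iota$ on $M$ and is constant elsewhere. Where $|g_1|>3\beta$, at least one value of $\zeta$ gives $|f-f^*|>\beta$. Hence
$$\nu\ge X\ge\frac{\rho\beta^2}{15}\,P(|g_1|>3\beta\mid x_\circ),$$
and this conditional probability is at most $\beta$. By the cell frequencies, at most $2\beta\nu m$ examples in $I$ have $|g_1|>3\beta$.

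An example with $|g_1|,|g_2|\le3\beta$ has loss at least $e^{-6\beta}$. So (13) forces $|g_2|>3\beta$ on at least $\rho\nu m/40$ examples in $I$. Their indices are distinct, and they make up at least a fraction $\rho\beta/41$ of all indices. A test input in $M$ with such an index has $f<0$ with probability at least $(1-\beta)/2$. Therefore $P(f<0)\ge\rho\beta\nu/100$.

Together with (11), this covers every round. The failure probability, over the code and the sample, tends to zero. For large $m$ we can thus fix a code for which it is at most $0.01$. ∎

## 6 Conclusions

We showed that averaging the distributions changes the worst-case rate at which boosting learns from noisy data. With an error-minimizing base learner on regular problems, AdaBoost's exponent is exactly $1/6$, whatever its stopping rule. Every constant amount of averaging improves this exponent, and AveBoost2 reaches $1/4$. The gain is therefore not a disguised form of early stopping.

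These are worst-case statements, and they do not say that AveBoost2 wins on every dataset. We also do not claim that it is optimal among learning methods, since explicit penalization can be faster [3].

Three questions remain open. We determined the training exponent for every constant $s$, but proved a lower bound on the test error only for $s=1$. Theorem 2 uses classes whose dimension grows in proportion to $m$, so the rate for a fixed class may be better. Finally, the log-odds of our hard problems are not themselves an ensemble, and we do not know the exact exponents when they are.
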